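\documentclass[a4paper]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\stem}{\tau_\mathsf{stem}}
\newcommand{\lp}{\tau_\mathsf{loop}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\adj}{\operatorname{adj}}
\newcommand{\Id}{\mathrm{Id}}

\title{Supporting Invariants without Non-Linear Constraints:\\ A Threshold for Linear Lasso Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle
\sloppy

\begin{abstract}
We study termination proofs for lasso programs over the reals whose stem and loop are conjunctions of linear constraints. The or-to-plus method of Heizmann, Hoenicke, Leike and Podelski avoids non-linear constraint solving when the supporting invariant is one non-decreasing inequality. We ask which other invariants allow this.
We give a linear method that proves termination, in time polynomial in $k$ and the program size, whenever a linear ranking function is supported by $k$ inequalities whose unknown matrix of Farkas multipliers has spectral radius at most~$1$. The method returns a nested ranking function with a different invariant.
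Call a program tame if, from every state, its loop can be kept running with subexponential growth by adjusting its inputs. For tame programs the spectral condition can be dropped, and, without a time bound, the method covers all convex inductive invariants.
The threshold~$1$ is sharp. At growth rate $1+\varepsilon$ it is NP-hard to distinguish programs that have a linear ranking function with one supporting inequality from non-terminating programs.
The key to the method is to multiply the termination argument by the characteristic polynomial of its multiplier matrix.
\end{abstract}

\section{Introduction}

A lasso program consists of a stem that is executed once and a loop that is executed repeatedly. Termination provers use such programs to describe candidate infinite paths. A typical termination argument is a ranking function together with an inductive invariant that supports it.

Bradley, Manna and Sipma~\cite{BMS}, building on~\cite{CSS}, synthesize both parts at once. For an invariant $G(\vec x)\ge0$ with $k$ inequalities, Farkas' Lemma turns inductiveness into $G(\vec x')\ge M\,G(\vec x)$. Both $G$ and the matrix $M\ge0$ are unknown, so the constraints are non-linear. Heizmann, Hoenicke, Leike and Podelski~\cite{HHLP} obtained linear constraints with their \emph{or-to-plus} method. It is complete for one non-decreasing inequality, that is, for $k=1$ and $M=1$. They also gave programs on which it fails, such as the one in Figure~\ref{fig}.

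\begin{figure}[t]
\begin{verbatim}
        y := 2;
        while (x >= 0) { x := x - y;  y := (y + 1) / 2; }
\end{verbatim}
\caption{The program $P_\mathsf{zeno}$ from~\cite{HHLP}. The ranking function $x$ is supported by $y-1\ge0$, with multiplier $M=\frac12$. Our method can prove termination with the pair $(x-2y+2,\;2x)$, in which the invariant no longer appears.}
\label{fig}
\end{figure}

Suppose that we only want a proof of termination and do not mind its shape. \emph{Which supporting invariants can then be handled by linear constraint solving, and which defeat every efficient method?} We show that the dividing line is growth rate~$1$.

On the positive side, we present the \emph{chain method}. It solves linear programs for a sequence of $\ell$ affine functions. With $\ell=k+1$ it succeeds whenever a linear ranking function is supported by $k$ inequalities and $M$ has spectral radius at most~$1$ (Theorem~\ref{thm:complete}). It is not given $M$. For \emph{tame} programs (Definition~\ref{def:tame}), which include the real-valued examples of~\cite{HHLP}, no condition on $M$ is needed (Theorem~\ref{thm:tame}). On these programs, a polynomial-time method thus proves termination whenever the non-linear constraints for a linear ranking function with $k$ supporting inequalities are solvable. If $\ell$ is allowed to grow, the method even covers every convex inductive invariant of a tame program, for instance an ellipsoid (Theorem~\ref{thm:convex}).

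On the negative side, unless $\mathrm P=\mathrm{NP}$, no sound polynomial-time prover covers all single supporting inequalities with multiplier at most $1+\varepsilon$, whatever kind of argument it returns (Theorem~\ref{thm:threshold}). Two further results explain the form of the positive ones. The change of shape is necessary: deciding whether a linear ranking function with one supporting inequality exists is NP-complete, even for tame programs (Theorem~\ref{thm:exact}). The dependence on $k$ is necessary too (Theorem~\ref{thm:size}).

The key to the method is the identity $\adj(A)\cdot A=\det(A)\cdot\Id$ for $A=(1+w)\Id-M$. If $M\ge0$ has spectral radius at most~$1$, then $\det A$ and $\adj A$ are polynomials in $w$ with non-negative coefficients. We can therefore multiply inequalities by them, and this eliminates $M$.

Earlier work avoids non-linearity by fixing multipliers to values such as $0$ or $1$; see~\cite{SSM,Leike}. Nested ranking functions are due to Leike and Heizmann~\cite{LH}. Ben-Amram and Genaim~\cite{BG} showed that they capture multiphase and lexicographic ranking functions for conjunctive loops. Our results say that they also absorb supporting invariants, up to a part in a fixed triangular form. Ben-Amram~\cite{BA} proved lower bounds for ranking lasso programs and asked whether a fixed number of supporting inequalities makes the problem tractable. Theorem~\ref{thm:exact} answers this over the reals.

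For real loops without a stem, termination was recently shown decidable by Karimov, Ouaknine and Worrell~\cite{KOW}, and coNP-complete by Zhao, Zhao and Gan~\cite{ZZG}. Chains of affine functions occur in~\cite{KOW} as obstructions to subexponential runs. The lower bounds of~\cite{ZZG} are the closest precedent for Theorem~\ref{thm:size}. We are not aware of an earlier polynomial-time completeness result for invariants with unknown multipliers, or of a hardness result like Theorem~\ref{thm:threshold}. We borrow a reduction gadget from Matsui~\cite{Matsui} and a positivity principle from Einsiedler, Mouat and Tuncel~\cite{EMT}, and prove the versions that we use.

\section{Preliminaries: Linear Arithmetic}

Programs have rational coefficients, written in binary. Ranking functions and invariants may have real coefficients. Inequalities between vectors or matrices are entrywise, and $\rho(M)$ is the spectral radius of $M$. For polynomials in $w$, we write $p\succeq q$ if each coefficient of $p$ is at least the corresponding coefficient of $q$.

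\paragraph{Farkas' Lemma.}
An affine function is non-negative on a non-empty polyhedron $\{A\vec z\le\vec b\}$ iff it is a non-negative combination of the constant $1$ and the entries of $\vec b-A\vec z$~\cite{Schrijver}. We use two variants. In both, $Q$ is a polyhedron and $a$ is an affine function that is non-negative on $Q\cap C$.
\begin{description}
\item[(F1)] Let $C=\{\vec z\mid G(\vec z)\in K\}$, where $G$ is an affine map and $K=\{0\}^e\times\R_{\ge0}^{k-e}$. If $C$ meets $Q$, then $a\ge\beta^\top G$ on $Q$ for some $\beta$ in the dual cone $K^*=\R^e\times\R_{\ge0}^{k-e}$.
\item[(F2)] Let $C$ be a convex set whose relative interior meets $Q$. Then $a\ge g$ on $Q$ for some affine $g$ that is non-negative on $C$.
\end{description}
The first follows by collecting terms. The second is~\cite[Theorem~20.1]{Rock} for the indicator functions of $Q$ and $C$.

\paragraph{Basic solutions.}
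A solvable system $A\vec y\ge\vec c$ has a solution of the following kind~\cite{Schrijver}. Choose a non-singular square submatrix, possibly empty, set the variables outside its columns to zero, and solve its rows as equations.

\paragraph{P\'olya's Theorem.}
If a real polynomial $p$ is positive on $(0,\infty)$, then $(1+w)^Lp\succeq0$ for all large $L$. This is~\cite{Polya}, applied after removing a power of $w$ from $p$.

\section{Lasso Programs}

\begin{definition}[Linear lasso program]
A \emph{linear lasso program} $P=(\stem,\lp)$ is a pair of polyhedra in $\R^n\times\R^n$. An \emph{execution} is a sequence of states whose first step is in $\stem$ and whose other steps are in $\lp$. The program \emph{terminates} if it has no infinite execution.
\end{definition}

We write $S=\{\vec x'\mid\exists\vec x\;\stem(\vec x,\vec x')\}$ for the polyhedron of \emph{entry states}. As in~\cite{HHLP}, we assume that the loop is enabled in some entry state. This can be tested by linear programming, and otherwise termination is trivial.

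\paragraph{Inductive invariant.}
A set $I\subseteq\R^n$ is an \emph{inductive invariant} if it contains $S$, and $\vec x\in I$ and $\lp(\vec x,\vec x')$ imply $\vec x'\in I$.

\paragraph{Nested ranking function.}
Affine functions $f_0,\dots,f_{d-1}$, with $d\ge1$, form a \emph{nested ranking function of depth $d$ supported by} the inductive invariant $I$ if every loop transition $(\vec x,\vec x')$ with $\vec x\in I$ satisfies
\[
f_0(\vec x)-f_0(\vec x')\ge1,\qquad
f_i(\vec x)-f_i(\vec x')+f_{i-1}(\vec x)\ge0\;\;(0<i<d),\qquad
f_{d-1}(\vec x)\ge0 .
\]
For $d=1$ this is a \emph{linear ranking function}. On an infinite execution $f_0$ would tend to $-\infty$, and by induction so would $f_{d-1}$. Hence $P$ terminates.

By~\cite[Theorems~3.4 and~4.4]{BG}, a multiphase or lexicographic linear ranking function supported by a rational polyhedron can be replaced by a nested one of no greater depth. Our results on polyhedral invariants therefore apply to those arguments as well.

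\section{The Chain Method}

Fix a \emph{length} $\ell\ge1$ and an \emph{offset} $m$ with $0\le m<\ell$. The unknowns are the coefficients of affine functions $h_0,\dots,h_{\ell-1}$. Put $h_{-1}=h_\ell=0$, and let $[i=m]$ be $1$ if $i=m$ and $0$ otherwise.

\subsubsection{The chain constraints}
\begin{align}
\forall\vec x\,\forall\vec x'\quad\stem(\vec x,\vec x')&\to h_i(\vec x')\le0&&(0\le i<m)\tag{C1}\label{C1}\\
\forall\vec x\,\forall\vec x'\quad\lp(\vec x,\vec x')&\to h_i(\vec x)-h_i(\vec x')+h_{i-1}(\vec x)\ge[i=m]&&(0\le i\le\ell)\tag{C2}\label{C2}
\end{align}
For $\ell=2$ and $m=1$ these are the or-to-plus constraints, with invariant $-h_0\ge0$ and ranking function $h_1$. For $m=0$ they describe a nested ranking function that needs no invariant.

\begin{center}
\fbox{\begin{minipage}{11cm}
\textbf{The Chain Method}
\begin{description}
\item[Input:] a linear lasso program $P$ and a length $\ell$.
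\item[Output:] a nested ranking function with supporting invariant, or failure.
\end{description}
\begin{enumerate}
\item For each $m<\ell$, set up \eqref{C1} and \eqref{C2}.
\item Eliminate the universal quantifiers with Farkas' Lemma.
\item If one of the resulting linear systems is solvable, return $(h_m,\dots,h_{\ell-1})$ and the invariant $h_0\le0\land\dots\land h_{m-1}\le0$.
\end{enumerate}
\end{minipage}}
\end{center}

No premise contains an unknown, so the systems are linear. The running time is polynomial in $\ell$ and the size of $P$. The method is sound. The returned set contains $S$ by \eqref{C1} and is inductive by \eqref{C2} for $i<m$. On this set $h_{m-1}\le0$, so \eqref{C2} for $i\ge m$ gives the conditions of a nested ranking function.

\subsubsection{Chains as polynomials.}
For a polynomial $H=\sum_ih_iw^i$ whose coefficients are affine functions, define
\[
\T H=(1+w)\,H(\vec x)-H(\vec x').
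\]
The coefficient of $w^i$ in $\T H$ is $h_i(\vec x)-h_i(\vec x')+h_{i-1}(\vec x)$. So \eqref{C2} says that $\T H\succeq w^m$ on $\lp$. Likewise, $F=\sum_if_iw^i$ is a nested ranking function supported by $I$ iff $\T F\succeq1$ on the loop transitions that start in $I$. The operator $\T$ is linear over $\R[w]$. Both of our constructions will end with the following observation.

\begin{lemma}\label{lem:extract}
Let $F,H$ be polynomials with affine coefficients, and let $\chi\succeq0$ be a non-zero real polynomial with lowest term $cw^m$. Suppose that
\[
\T H\succeq\chi\ \text{ on }\lp\qquad\text{and}\qquad\chi F-H\succeq0\ \text{ on }S.
\]
Then $H/c$ solves the chain constraints with offset $m$ and any length $\ell>\max(m,\deg H)$.
\end{lemma}
\begin{proof}
We have $\chi\succeq cw^m$, and the coefficients of $\chi F$ below $w^m$ vanish.\qed
\end{proof}

\section{Completeness of the Chain Method}

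We need one condition on invariants and one on programs. In the first we allow equations as well as inequalities.

\begin{definition}[Non-expanding invariant]
Let $I=\{\vec x\mid G(\vec x)\in K\}$ be an inductive invariant, where $G:\R^n\to\R^k$ is affine and $K=\{0\}^e\times\R^{k-e}_{\ge0}$. A \emph{multiplier matrix} is a real matrix $M$ with $MK\subseteq K$ and
\[
\lp(\vec x,\vec x')\;\to\;G(\vec x')-M\,G(\vec x)\in K.
\]
If there is one with $\rho(M)\le1$, we call $I$ a \emph{non-expanding invariant of size $k$}. The set $\R^n$ counts as such an invariant of size $0$.
\end{definition}

Without equations, the conditions read $M\ge0$ and $G(\vec x')\ge MG(\vec x)$, and some multiplier matrix exists by (F1). In general, $MK\subseteq K$ means that
\begin{equation}\label{eq:block}
M=\begin{pmatrix}B&0\\C&N\end{pmatrix}\quad\text{with $B$ of size $e\times e$ and }N\ge0.
\end{equation}

\begin{definition}[Growth, tame program]\label{def:tame}
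The cone of \emph{input directions} is $V=\{\vec v\mid S+\vec v\subseteq S\}$. A \emph{relaxed run} from $\vec x$ is an infinite sequence of loop transitions $(\vec x_j,\vec x_j')$ with $\vec x_0-\vec x\in V$ and $\vec x_{j+1}-\vec x_j'\in V$. The program has \emph{growth at most} $\gamma\ge1$ if, for every $\vec x\in\R^n$ and every $\gamma'>\gamma$, some relaxed run from $\vec x$ has $\|\vec x_j\|=O(\gamma'^{\,j})$. It is \emph{tame} if it has growth at most~$1$.
\end{definition}

In particular, a relaxed run may reassign the variables that the stem leaves unconstrained. It can keep $P_\mathsf{zeno}$ running by resetting $x$ to $0$ while $y$ stays bounded, so this program is tame. We will use the following fact repeatedly:
\begin{equation}\label{eq:mono}
\text{if $g$ is affine and $g\ge0$ on $S$, then $g(\vec x+\vec v)\ge g(\vec x)$ for all $\vec x\in\R^n$, $\vec v\in V$.}
\end{equation}

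\begin{theorem}[Completeness]\label{thm:complete}
The chain method with length $\ell$ succeeds on $P$ if and only if $P$ has a nested ranking function of depth $d$ supported by a non-expanding invariant of size $k$, for some $d,k$ with $k+d\le\ell$.
\end{theorem}

\begin{theorem}[Tame programs]\label{thm:tame}
Let $P$ be tame. If $P$ has a nested ranking function of depth $d$ supported by an inductive conjunction of $k$ non-strict linear inequalities, then the chain method with length $k+d$ succeeds.
\end{theorem}

\begin{theorem}[Convex invariants]\label{thm:convex}
Let $P$ be tame. The chain method succeeds for some length if and only if $P$ has a nested ranking function supported by a convex inductive invariant.
\end{theorem}

Thus, on tame programs, convex invariants prove nothing that polyhedral ones cannot, provided that the depth of the ranking function may increase.

\subsubsection{Non-expanding invariants.}
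We begin with a lemma in the spirit of the matrix-forest theorem~\cite{CA}.

\begin{lemma}\label{lem:adj}
Let $MK\subseteq K$ and $\rho(M)\le1$, and put $A=(1+w)\Id-M$. Then $\det A\succeq0$, and every coefficient matrix of $\adj A$ maps $K$ into $K$.
\end{lemma}
\begin{proof}
For a real square matrix $X$, write $\chi_X=\det((1+w)\Id-X)$. If $\rho(X)\le1$, then $\chi_X\succeq0$. Indeed, a real eigenvalue $\lambda$ contributes the factor $w+(1-\lambda)$, and a conjugate pair contributes $w^2+2(1-\operatorname{Re}\lambda)w+|1-\lambda|^2$. This applies to $M$ and to the block $B$ in~\eqref{eq:block}. It also applies to each principal submatrix of $N$, because $N\ge0$ and the spectral radius is monotone on non-negative matrices.

The matrix $\adj A$ has the block shape~\eqref{eq:block}, with lower right block $\chi_B\cdot\adj((1+w)\Id-N)$. Expand a cofactor by the Leibniz formula and group the permutations by their cycle through $j$. This gives
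\[
\adj\big((1+w)\Id-N\big)_{ij}=\sum_{\pi}N_{i_0i_1}\cdots N_{i_{r-1}i_r}\;\chi_{N\setminus\pi}.
\]
Here $\pi=(i_0,\dots,i_r)$ ranges over the sequences of distinct indices with $i_0=i$ and $i_r=j$, and $N\setminus\pi$ is $N$ with these rows and columns deleted. Every summand is $\succeq0$.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:complete}]
Suppose that the method succeeds with offset $m$. The functions $g_i=-h_i$ for $i<m$ satisfy $g_i(\vec x')\ge g_i(\vec x)+g_{i-1}(\vec x)$. This multiplier matrix is triangular with ones on the diagonal. So the output has size $m$ and depth $\ell-m$, as required.

Conversely, let $F=\sum_{i<d}f_iw^i$, $G$, $K$ and $M$ be given, with $\rho(M)\le1$. Apply (F1) to each coefficient of $\T F-1$. We get a vector $\beta$ of polynomials of degree at most $d$, with coefficient vectors in $K^*$, such that
\begin{equation}\label{eq:beta}
\T F-\beta^\top G(\vec x)\succeq1\quad\text{on }\lp.
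\end{equation}
With $A=(1+w)\Id-M$, define
\[
\chi=\det A,\qquad u^\top=\beta^\top\adj A,\qquad H=\chi F-u^\top G.
\]
By Lemma~\ref{lem:adj}, $\chi\succeq0$ and the coefficient vectors of $u$ lie in $K^*$. Hence $\chi F-H=u^\top G\succeq0$ on $S$. Next, we have $\T G=A\,G(\vec x)-\big(G(\vec x')-MG(\vec x)\big)$ and $u^\top A=\chi\beta^\top$. Therefore
\[
\T H=\chi\cdot\big(\T F-\beta^\top G(\vec x)\big)+u^\top\big(G(\vec x')-MG(\vec x)\big).
\]
On $\lp$, the first summand is $\succeq\chi$ by~\eqref{eq:beta}, and the second is $\succeq0$. Finally, $\chi$ is monic of degree $k$, and $\deg H\le k+d-1$. Lemma~\ref{lem:extract} gives a solution for every $\ell\ge k+d$.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:tame}]
We show that the invariant $I$ is non-expanding of size at most $k$. Let $W$ be the vector of those defining functions that do not vanish identically on $I$. From the others, choose a subfamily $U$ whose linear parts form a basis of the span of their linear parts. Then $I=\{U=0,\,W\ge0\}$, and $U$ maps onto $\R^e$, where $e$ is its number of entries. Some point $\vec x^*\in I$ has $W(\vec x^*)>0$.

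By~\eqref{eq:mono}, moving along $V$ preserves $U$ and does not decrease $W$. By tameness, such a move takes any state to one in which the loop is enabled. So we may assume that the loop is enabled in $\vec x^*$, and $U$ takes every value on enabled states.

By (F1), there are matrices $C,B_\pm$ and $N,N_\pm\ge0$ such that, on $\lp$,
\[
W(\vec x')\ge C\,U(\vec x)+N\,W(\vec x),\qquad\pm U(\vec x')\ge B_\pm U(\vec x)+N_\pm W(\vec x).
\]
Adding the last two inequalities gives $0\ge(B_++B_-)U+(N_++N_-)W$ on enabled states. Evaluation at $\vec x^*$ shows $N_\pm=0$. Since $U$ takes every value, $B_-=-B_+$. Thus $U(\vec x')=B\,U(\vec x)$ with $B=B_+$, and~\eqref{eq:block} is a multiplier matrix for $G=(U,W)$.

Let $\gamma>1$. A relaxed run from $\vec x$ satisfies $U(\vec x_j)=B^jU(\vec x)$. By tameness, $B^j=O(\gamma^j)$. A relaxed run from $\vec x^*$ satisfies $U(\vec x_j)=0$, and hence $W(\vec x_j)\ge N^jW(\vec x^*)$. Since $N\ge0$ and $W(\vec x^*)>0$, we get $N^j=O(\gamma^j)$. As $\gamma>1$ was arbitrary, $\rho(M)\le1$, and Theorem~\ref{thm:complete} applies.\qed
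\end{proof}

\subsubsection{Convex invariants.}
A convex invariant need not have a finite multiplier matrix. We replace $A^{-1}$ by an infinite series and then return to polynomials with the next lemma. It is a one-variable form of the positivity principle of~\cite{EMT}.

\begin{lemma}\label{lem:poly}
Let $A(w)$ be a matrix of real polynomials, and let $\vec y(w)$ be continuous on $(0,\infty)$. Suppose that each entry of $A\vec y$ is either identically zero or everywhere positive. Then there is a polynomial vector $\vec p$ with $A\vec p\succeq0$ such that $A\vec p$ and $A\vec y$ have the same identically zero entries.
\end{lemma}
\begin{proof}
Let $A_0$ consist of the rows with $A_0\vec y=0$, and $A_1$ of the others. If there are no others, take $\vec p=0$. Write $A_0=X\Delta Y$ in Smith normal form. Here $X,Y$ are invertible over $\R[w]$, and $\Delta$ is diagonal with exactly its first $r$ diagonal entries non-zero. The first $r$ entries of $Y\vec y$ vanish outside a finite set, and hence everywhere by continuity. So $\vec y=Z\tilde{\vec y}$, where $Z$ is $Y^{-1}$ without its first $r$ columns and $\tilde{\vec y}$ is continuous. Since $A_0Z=0$, we may replace $A$ by $A_1Z$ and assume that $A\vec y>0$.

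For each $w>0$, the system $A(w)\vec v\ge\vec 1$ has a basic solution. By Cramer's rule, these come from finitely many vectors of rational functions. Each such vector is a solution on a finite union of intervals and points. So for some $0<\varepsilon<1$, one of them works on all of $(0,\varepsilon]$ and one on all of $[1/\varepsilon,\infty)$. Multiplying by the squares of their denominators gives polynomial vectors $\vec v_0,\vec v_\infty$ with $A\vec v_0>0$ and $A\vec v_\infty>0$ on the respective intervals. Weierstrass approximation of $\vec y$ gives a polynomial vector $\vec v_1$ with $A\vec v_1>0$ on $[\varepsilon/4,4/\varepsilon]$. Put
\[
\vec v=\Big(\frac{\varepsilon}{2w}\Big)^L\vec v_0+\vec v_1+\Big(\frac{\varepsilon w}{2}\Big)^L\vec v_\infty.
\]
We claim that $A\vec v>0$ on $(0,\infty)$ for large $L$. Below, $c>0$ and $D$ do not depend on $L$.
\begin{itemize}
\item On $[\varepsilon/4,4/\varepsilon]$ the middle term contributes at least $c$. At each point, each outer term either contributes positively or has weight at most $2^{-L}$.
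\item On $(0,\varepsilon/4]$ the entries of $A\vec v_0$ are at least $cw^D$. The first term contributes at least $c(\varepsilon/2)^D2^{L-D}$, and the others are bounded uniformly in $L$.
\item On $[4/\varepsilon,\infty)$ the first two terms contribute $O(w^D)$ in absolute value, uniformly in $L$. The last contributes at least $c\,2^{L-D}(\varepsilon w/2)^D$.
\end{itemize}
This proves the claim. By P\'olya's Theorem, $\vec p=(1+w)^{L'}w^L\vec v$ works for large $L'$.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:convex}]
The method returns a convex invariant, which gives one direction. For the other, let the convex inductive invariant $I$ support $F=\sum_{i<d}f_iw^i$.

The closure of $I$ contains $S$, so $V$ lies in its recession cone. Hence the relative interior of $I$ is closed under adding vectors of $V$~\cite[Corollary~8.3.1]{Rock}. By tameness, it contains a state in which the loop is enabled. We can therefore apply (F2) to $\lp$ and $I\times\R^n$. An affine function that is non-negative on $I\times\R^n$ depends only on $\vec x$. We obtain affine functions $g_{i,j}$, for $0\le i\le d$ and $j\ge0$, that are non-negative on $I$ and satisfy
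\begin{equation}\label{eq:gij}
\T F\succeq1+\sum_iw^ig_{i,0}(\vec x),\qquad g_{i,j}(\vec x')\ge g_{i,j+1}(\vec x)\qquad\text{on }\lp.
\end{equation}
The first relation comes from the ranking conditions. The second is obtained recursively from the inductiveness of $I$.

Let $\gamma>1$. By~\eqref{eq:mono} and~\eqref{eq:gij}, a relaxed run from any $\vec x$ satisfies
\[
g_{i,j}(\vec x)\le g_{i,j}(\vec x_0)\le g_{i,j-1}(\vec x_1)\le\dots\le g_{i,0}(\vec x_j).
\]
By tameness, $g_{i,j}(\vec x)\le O(\gamma^j)$ for each fixed $\vec x$. Apply this to a point $\vec s\in S$ and to the points obtained by adding $\pm1$ to one of its coordinates. Since $g_{i,j}(\vec s)\ge0$, all coefficients of $g_{i,j}$ are $O(\gamma^j)$ in absolute value. As $\gamma>1$ was arbitrary, the series
\[
R=\sum_{i,j}w^i(1+w)^{-j-1}g_{i,j}
\]
converges absolutely and locally uniformly for $w>0$. For $H^\circ=F-R$, a shift of the index $j$ gives
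\begin{equation}\label{eq:series}
\T H^\circ-1=\Big(\T F-1-\sum_iw^ig_{i,0}(\vec x)\Big)+\sum_{i,j}\frac{w^i}{(1+w)^{j+1}}\big(g_{i,j}(\vec x')-g_{i,j+1}(\vec x)\big).
\end{equation}

Write $\lp$ as the convex hull of finitely many points plus the cone of finitely many rays. This gives finitely many linear functionals $\phi$ such that an affine function $a$ is non-negative on $\lp$ iff all $\phi(a)\ge0$. Let $\psi$ range over the corresponding functionals for $S$. For a scalar $\chi$ and an affine function $H$, the quantities
\[
\chi,\qquad\phi(\T H-\chi),\qquad\psi(\chi F-H)
\]
are linear in $(\chi,H)$, with coefficients that are polynomials in $w$. They define a matrix $A(w)$.

Substitute $(\chi,H)=(1,H^\circ(w))$. By~\eqref{eq:gij}, \eqref{eq:series} and $F-H^\circ=R$, each quantity becomes a sum of non-negative constants times everywhere positive functions of $w$. So it is identically zero or everywhere positive. Lemma~\ref{lem:poly} yields polynomials $\chi\ne0$ and $H$ for which all the quantities are $\succeq0$. These are the hypotheses of Lemma~\ref{lem:extract}.\qed
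\end{proof}

\section{Examples}

In the first four examples the guard is $x\ge0$ and the stem leaves $x$ unconstrained.

For $P_\mathsf{zeno}$, the proof of Theorem~\ref{thm:complete} gives $\chi=w+\frac12$ and $H=\chi x-(y-1)$. Doubling $H$ yields the chain in Figure~\ref{fig}, with offset $0$. The or-to-plus method also fails on the program $P_\mathsf{wild}$ of~\cite{HHLP}, which has stem $y'\ge1$ and update $x'=x-y\land y'\ge1$. Here $M=0$, and we obtain the chain $(x-y+1,\;x)$.

Next take the stem $y'=1\land z'=2$ and the update $x'=x-y\land y'=z\land z'=y$. The ranking function $x$ is supported by $y\ge1\land z\ge1$, and $M$ swaps the two inequalities. Then $\chi=w^2+2w$, and $H$ has the coefficients
\[
h_0=2-y-z,\qquad h_1=2x-y+1,\qquad h_2=x.
\]
The offset is $1$. The invariant that remains, $y+z\ge2$, is non-decreasing.

The length $k+1$ for a linear ranking function is optimal. Take the stem $y_1'=\dots=y_k'=0$ and the update $x'=x-1-y_1$, $y_i'=y_{i+1}$ for $i<k$, and $y_k'=0$. The ranking function $x$ is supported by the $k$ inequalities $y_i\ge0$, with $M$ nilpotent. Let $H=\alpha x+\sum_i\beta_iy_i+\gamma$ be a chain, with $\alpha,\beta_i,\gamma\in\R[w]$. The guard does not constrain the $y_i$, so they must cancel in $\T H$. This gives $(1+w)\beta_1=-\alpha$ and $(1+w)\beta_{i+1}=\beta_i$, so $(1+w)^k$ divides $\alpha$. If $\alpha=0$, then $H=\gamma$ and $w\gamma\succeq w^m$, which contradicts \eqref{C1}. Hence $\deg H\ge k$.

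Programs with an affine update $\vec y'=A\vec y+\vec c$, where $\rho(A)\le1$, and a guard $B\vec y\le\vec z$ are tame if the stem leaves $\vec z$ unconstrained. Tameness does require that the inputs can keep the loop running. For instance, it fails for the stem $y'=0\land v'=20$ with the loop $y\le100\land y'=y+v\land v'=v-1$. The ranking function $100-y$ of this program is supported by $y+10v-200\ge0$, with multiplier $11/10$.

Convexity cannot be dropped from Theorem~\ref{thm:convex}. The rotation program in~\cite[Proposition~62]{ZZG} is tame and has a linear ranking function on its reachable transitions. However, no convex inductive invariant supports a ranking function of any depth for it.

\section{Limits of Polynomial-Time Methods}

A termination prover is \emph{sound} if it reports termination only for terminating programs. Theorems~\ref{thm:threshold} and~\ref{thm:size} concern all sound provers, whatever arguments they use.

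\begin{theorem}[Threshold]\label{thm:threshold}
Fix a rational $\varepsilon>0$. Among programs of growth at most $1+\varepsilon$, it is NP-hard to distinguish
\begin{enumerate}
\item[(a)] those with a linear ranking function supported by one inequality that has a multiplier at most $1+\varepsilon$, from
\item[(b)] those with an infinite execution, even one through integer states.
\end{enumerate}
So, unless $\mathrm P=\mathrm{NP}$, no sound polynomial-time prover succeeds on all programs in~(a).
\end{theorem}

\begin{theorem}[Exact synthesis]\label{thm:exact}
For each fixed $k\ge1$, it is NP-complete to decide whether a linear lasso program has a linear ranking function supported by $k$ non-strict linear inequalities. For $k=1$ this holds already for tame programs.
\end{theorem}

\begin{theorem}[Invariants of unrestricted size]\label{thm:size}
Among tame programs, it is coNP-hard to distinguish those with a linear ranking function supported by some polyhedral invariant from those with an infinite execution.
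\end{theorem}

All three reductions use a polygon that touches a parabola exactly when a formula is satisfiable. The construction follows the idea of Matsui~\cite{Matsui}. A \emph{contact point} is a point of the form $(\mu,\mu^2)$.

\begin{lemma}\label{lem:polygon}
Given a 3-CNF formula $\varphi$ and rationals $0<a<b$, one can compute in polynomial time a non-empty polytope $Y$ and an affine map to $\R^2$ whose image $\Pi$ of $Y$ has the following properties. Every $(s,t)\in\Pi$ satisfies $a\le s<b$ and $t\ge s^2$, and $\Pi$ contains a contact point iff $\varphi$ is satisfiable.
\end{lemma}
\begin{proof}
Take a variable $y_i\in[0,1]$ for the $i$-th propositional variable, $i\ge1$. For $i<j$ take $y_{ij}\in[0,1]$ with $y_{ij}\ge y_i+y_j-1$. For each clause, require that its three literals, read as $y_i$ or $1-y_i$, sum to at least $1$. This defines $Y$, which contains the point with all coordinates $\frac12$. Put
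\[
\theta=\sum_i4^{-i}y_i,\qquad\kappa=\sum_i16^{-i}y_i+2\sum_{i<j}4^{-i-j}y_{ij}.
\]
From $y_{ij}\ge y_iy_{ij}\ge y_i(y_i+y_j-1)$ we get $y_{ij}-y_iy_j\ge-y_i(1-y_i)$. Since $2\sum_{j>i}4^{-i-j}\le\frac23\,16^{-i}$, it follows that
\[
\kappa-\theta^2\ge\frac13\sum_i16^{-i}y_i(1-y_i)\ge0.
\]
So $\kappa=\theta^2$ forces the $y_i$ to form a satisfying assignment. Conversely, a satisfying assignment with $y_{ij}=y_iy_j$ gives $\kappa=\theta^2$. Now let $c=b-a$, $s=a+c\theta$ and $t=a^2+2ac\theta+c^2\kappa$. Then $t-s^2=c^2(\kappa-\theta^2)$, and $0\le\theta\le\frac13$ gives the bounds on $s$.\qed
\end{proof}

Let $\sigma(p,q)=\max\{2sp-tq\mid(s,t)\in\Pi\}$. Define the program $P_\varphi$ by
\begin{align*}
\stem:\quad&p'=0\;\land\;q'=0,\\
\lp:\quad&x\ge0\;\land\;x'\le x-1-(p-aq)\;\land\;x'\le x-1-(p-bq)\\
&\land\;q'=p\;\land\;p'\ge\sigma(p,q).
\end{align*}
By linear programming duality over $Y$, the last conjunct holds iff some vector $\vec v'$ satisfies a homogeneous linear system in $(p,q,p',\vec v')$ of polynomial size. We write this system into the loop and add $\vec v$ to the program variables. These variables occur only primed, and the stem leaves them unconstrained.

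\begin{lemma}\label{lem:program}
\begin{enumerate}
\item[(1)] $P_\varphi$ has growth at most $\max(1,b)$.
\item[(2)] If $\varphi$ is satisfiable, then $x$ is a ranking function supported by one inequality with a multiplier in $[a,b]$.
\item[(3)] If $\varphi$ is unsatisfiable and $a>1$, then $P_\varphi$ has an infinite integer execution.
\item[(4)] If $P_\varphi$ has a linear ranking function supported by one inequality, then $\varphi$ is satisfiable.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $r>0$ be rational, and suppose that $\Pi$ has no contact point with $\mu\ge r$. We claim that from any $(q,p)$, the updates $q'=p$, $p'\ge\sigma(p,q)$ can reach a pair with $q>0$ and $p=rq$, and keep this ratio forever.

Two steps with large values of $p'$ give $q>0$ and $p=Rq$ with $R\ge r$. On the compact set $[r,R]\times\Pi$, the expression
\[
u^2-2su+t=(u-s)^2+(t-s^2)
\]
is positive, and hence at least some rational $\eta>0$. So if $q>0$ and $p=uq$ with $u\in[r,R]$, then $\sigma(p,q)\le(u^2-\eta)q$. This permits $p'=u'p$ with $u'=\max(r,\,u-\eta/R)$. The claim follows. If the initial pair is rational, all values can be chosen rational.

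(1) Use the claim with $r=b$, and reset $x$ and $\vec v$ to zero before each iteration.

(2) Let $(\mu,\mu^2)\in\Pi$ and $g=p-\mu q$. Then $g=0$ on $S$, and
\[
p'-\mu q'\ge2\mu p-\mu^2q-\mu p=\mu(p-\mu q).
\]
So $g\ge0$ is inductive. A convex combination of the two bounds on $x'$ gives $x-x'\ge1+g$.

(3) Use the claim with $r=1$, starting from $(0,0)$. We obtain a rational sequence that is eventually constant, with $p=q>0$. Choose rational values for $\vec v'$, also eventually constant. By homogeneity we can scale all these values to integers, with $(a-1)q\ge1$ in the final pair. There the loop permits $x'=x$. A large initial integer $x$ pays for the finitely many earlier steps.

(4) Let $g\ge0$ be the invariant. Since $g$ is non-negative on the subspace $S=\{p=q=0\}$, it has the form $\alpha p-\beta q+g_0$. Suppose that $\alpha=\beta=0$. Then the ranking function is non-negative on the half-space $x\ge0$, so it depends only on $x$. But the state with $x=0$, $p=-1$, $q=0$ has a successor with $x'=0$, a contradiction.

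So $(\alpha,\beta)\ne(0,0)$. By (F1), $g$ has a multiplier $\mu\ge0$. Scaling $(p,q,p')$ removes the constants and shows that
\[
p'\ge\sigma(p,q)\;\to\;\alpha p'-\beta p\ge\mu(\alpha p-\beta q).
\]
Large values of $p'$ show $\alpha\ge0$, and $\alpha=0$ would force $\beta=0$. So we may assume $\alpha=1$. Then $\sigma(p,q)\ge(\mu+\beta)p-\mu\beta q$ for all $p,q$. By separation, the point $\big(\frac{\mu+\beta}2,\mu\beta\big)$ lies in $\Pi$. Now $t\ge s^2$ forces $\mu=\beta$, so it is a contact point.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:threshold}]
Apply parts (1)--(3) with $a=1+\varepsilon/2$ and $b=1+\varepsilon$.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:exact}]
Hardness for each $k$ follows from Theorem~\ref{thm:threshold}. For tame programs and $k=1$, apply parts (1), (2) and (4) with $a=\frac13$ and $b=\frac12$.

For membership, collect the $k^2+2k$ non-negative multipliers in $M$ and in~\eqref{eq:beta}, with $d=1$, into a vector $\xi$. By Farkas' Lemma, the remaining unknowns are subject to a linear system whose entries are affine in $\xi$. Guess the rows and columns of a basic solution. By Cramer's rule, its existence and feasibility become polynomial sign conditions on $\xi$. These polynomials have polynomial degree and bit size, and they can be computed by interpolation. Since the number of variables is fixed, solvability of the sign conditions is decidable in polynomial time~\cite{BPR}.\qed
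\end{proof}

\begin{proof}[of Theorem~\ref{thm:size}]
Take $\Pi$ with $a=2$ and $b=3$, and let $\Gamma=\{\lambda(1,s,t)\mid\lambda\ge0,\,(s,t)\in\Pi\}$. Consider the program
\begin{align*}
\stem:\quad&-z'\le p'\le z'\;\land\;-z'\le q'\le z',\\
\lp:\quad&x\le q\;\land\;x'=x+1\;\land\;z'=z\;\land\;q'=p\;\land\;(q,p,p')\in\Gamma.
\end{align*}
The last conjunct is expressed by homogenizing $Y$, again with variables that occur only primed. Here $S$ is a cone, so $V=S$. From any state, a move in $V$ sets all variables except $z$ to zero. The loop can then run forever with $p=q=0$ if we keep resetting $x$. So the program is tame.

If $\varphi$ is satisfiable, a contact point gives the infinite execution with $x_j=j$, $q_j=\mu^j$, $p_j=\mu^{j+1}$ and $z=\mu$.

Otherwise $t-s^2\ge\eta>0$ on $\Pi$. Consider the polyhedral cone of steps on $\vec u=(q,p)$ given by the last two conjuncts. A step with $q=0$ leads to $\vec u'=0$. A step with $q>0$ has $p/q=s\in[2,3]$, $q'>0$ and $p'/q'=t/s\ge s+\eta/3$. Hence, for an integer $L>1+3/\eta$, every sequence $\vec u_0,\dots,\vec u_L$ of such steps has $q_L=0$.

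By Farkas' Lemma, $-q_L=\sum_{j=1}^La_j(\vec u_{j-1},\vec u_j)$ identically, for linear forms $a_j$ that are non-negative on steps. Comparing coefficients gives linear forms $g_0=0,\,g_1,\dots,g_L=-q$ with $a_j=g_j(\vec u')-g_{j-1}(\vec u)$. For large $C$, the inequalities $g_j+Cz\ge0$, $0\le j\le L$, hold on $S$. Their conjunction is inductive, because $g_j(\vec u')\ge g_{j-1}(\vec u)$ and $z'=z$. It implies $q\le Cz$, so it supports the linear ranking function $Cz-x$.\qed
\end{proof}

\section{Conclusion}

For proving termination of linear lasso programs over the reals, non-expanding supporting invariants do not require non-linear constraint solving. They can be traded for additional components of a chain, one per inequality or equation. On tame programs this covers all polyhedral inductive invariants and, with no bound on the length, all convex ones. Just above growth rate~$1$, a single supporting inequality is already out of reach for sound polynomial-time provers unless $\mathrm P=\mathrm{NP}$.

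The method is also sound for integer programs, but our completeness results do not cover invariants that are inductive only over the integers. We have not implemented the method. It would be interesting to know how long the chains are for the lasso programs that arise in termination provers.

\end{document}
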